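# When to Look: Learning from Delayed Outcomes at a Sublinear Price

Claude

*Autonomous unpublished manuscript*

## Abstract

A proxy for a delayed outcome is often the outcome itself, measured early (e.g., the status of a purchase after two days instead of seven). We ask when, and how often, it should be measured. Suppose the status of each purchase follows an unknown time-homogeneous Markov chain with $K$ states, and the outcome is the status after $D$ rounds. If all purchases are measured at one common age, the delay adds $\Omega(D)$ to the log-loss regret. We show that varying the age makes this price sublinear, and we determine its exact order. It is $D^{2K/(2K+1)}$ with one look per purchase and $D^{K/(K+1)}$ with two, and continuous monitoring is no better than two looks. If the chain is hidden, the price is $D^{(4K-4)/(4K-3)}$ for every fixed number of looks. All upper and lower bounds match up to constants, without mixing, coverage or identifiability conditions.

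## 1 Introduction

A recommender system may have to score a new item many times before any outcome for that item is known. Mann et al. (2019) showed that proxies can reduce this cost. With $N$ items and delay $D$, their factored forecaster has regret scaling with $D+N$ rather than $D\times N$. It transfers knowledge from old items to new ones, but it still waits $D$ rounds to learn what a proxy means.

**Motivating Example:** In the marketplace experiment of Mann et al., a purchase has one of four statuses: no engagement, one engagement, many engagements, or deleted. The proxy is the status on day two, and the outcome is the status on day seven. The factored forecaster treats these as unrelated alphabets. Yet they are two readings of one process, and the reading time is a design choice. By watching purchases move between statuses, a forecaster might predict day seven before any purchase is seven days old. How much of the delay can this remove, and which measurements does it require?

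**The Problem:** We keep the adversarial item sequence and the log loss. Each purchase starts a finite Markov chain with unknown dynamics, and the forecaster may look at it a limited number of times before its outcome arrives. The difficulty is that young purchases may almost never visit the states that determine the outcome.

**Proposed Solution:** We stagger the ages at which purchases are measured, estimate the dynamics on a short time scale, and extrapolate. The time scale doubles as data accumulate. In a finite chain, extrapolation amplifies errors only polynomially. The degree of that polynomial depends on what is observed, and it determines the price of delay.

**Contribution:** We prove three results.

1. We find the minimax regret when each item has its own dynamics. The price of delay per item is as follows.

   | Status | Measurements per purchase | Price of delay |
   |---|---|---|
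   | Visible | one, at a common age | $D$ |
   | Visible | one, at a chosen age | $D^{2K/(2K+1)}$ |
   | Visible | two or more, even unlimited | $D^{K/(K+1)}$ |
   | Hidden | any fixed number | $D^{(4K-4)/(4K-3)}$ |

2. With two or more looks at a visible status, we find the exponent for every known ordering of the statuses. For a chain on the four marketplace statuses, the price is $D^{3/4}$.
3. When items share their dynamics, we combine staggering with factorization, so that the sublinear price is paid only once. This is again optimal.

## 2 Formal Problem Description & Approach

Let $\mathcal X$ be a set of $N$ items, $\mathcal S$ a set of $K\ge2$ states, and $\mathcal Y$ a set of $M\ge2$ outcomes. The delay is $D\ge1$ and the number of rounds is $T\ge ND$. Distributions are row vectors and $\|\cdot\|$ is the $\ell_1$ norm. The symbols $\lesssim$, $O$, $\Omega$ and $\Theta$ hide constants depending only on $K$ and $M$, unless stated otherwise.

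**Assumption 1.** *Each item $x$ has an unknown initial distribution $h_x$ on $\mathcal S$ and unknown stochastic matrices $P_x$ ($K\times K$) and $W_x$ ($K\times M$). The sequence $x_1,\dots,x_T$ is arbitrary and fixed in advance. The purchase made in round $t$ follows a Markov chain $s_t(0),\dots,s_t(D)$ with initial law $h_{x_t}$ and transition matrix $P_{x_t}$. Given these states, its readings $z_t(a)\sim W_{x_t}(s_t(a),\cdot)$ are independent. Its outcome is $y_t=z_t(D)$. Different purchases are independent.*

We call this the *hidden* model. The *visible* model is the case $\mathcal Y=\mathcal S$ and $W_x=I$.

In round $t$ the forecaster sees $x_t$ and predicts a distribution $\hat p_t$ for $y_t$. At the end of round $t+a$, for $0\le a<D$, it may *look* at purchase $t$ and receive the proxy $z_t(a)$. It has at most $J$ looks per purchase, which it may choose adaptively and at random. The outcome $y_t$ arrives at the end of round $t+D$ and does not count as a look.

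The best prediction for item $x$ is $p_x=h_xP_x^DW_x$. Since $y_t$ is independent of $\hat p_t$, the expected log-loss regret is
$$\mathbb E[\mathrm{Regret}_T]=\sum_{t=1}^T\mathbb E\,\mathrm{KL}(p_{x_t}\,\|\,\hat p_t).$$
The *minimax regret* is the infimum over forecasters of the supremum over models and item sequences.

Statuses are often ordered. In the visible model, let $\preceq$ be a known reflexive and transitive relation such that $P_x(s,s')>0$ only if $s\preceq s'$. A state $s$ is *terminal* if $s\preceq s'$ implies $s'=s$. The *depth* $k$ is the largest number of distinct non-terminal states in a chain $s_1\preceq\dots\preceq s_k$. We assume $k\ge1$. Unrestricted dynamics have depth $K$, and the marketplace statuses have depth $3$.

**Proposed Approach:** Fix a time scale $\ell$ and write $D=r+m\ell$ with $0\le r<\ell$. Dropping the item index, put $\mu=hP^r$ and $A=P^\ell$. Then
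$$p=\mu A^mW. \tag{1}$$
Looks at ages $r,r+\ell,r+2\ell,\dots$ carry information about $\mu$, $A$ and $W$, and the first few arrive within $O(\ell)$ rounds. Algorithm 1 uses them to estimate (1). The number of groups $L$ and the estimators are specified in Section 3, and the exponent $\alpha$ in Theorem 1.

> **Algorithm 1: Staggered Forecaster** (one copy per item)
>
> 1. Let $\tau=D^{\alpha/(\alpha+1)}$, and let $q$ be uniform on $\mathcal Y$.
> 2. For $\ell=1,2,4,\dots$, while $(L+1)\ell\le D$, run an epoch of $3L\ell$ purchases of the item:
>    - Predict $q$ throughout the epoch.
>    - Split its first $L\ell$ purchases into groups $i=0,\dots,L-1$ of size $\ell$.
>    - With $r=D\bmod\ell$, look at group $i$ at age $r+i\ell$. In the two-look version, also look at age $r+(i+1)\ell$.
>    - At the end of the epoch, if $\ell\ge\tau$, replace $q$ by this epoch's estimate of (1).
> 3. After the last epoch, for the item's $n$th purchase, predict $q$ if $n\le2D$. Otherwise predict the Laplace (add-one) estimate from its first $n-D-1$ outcomes.

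**Theorem 1.** *Under Assumption 1, the minimax regret is*
$$\Theta\Big(N D^{\alpha/(\alpha+1)}+N\ln\frac{eT}{N}\Big),$$
*and Algorithm 1 attains it, in each of the following cases.*

- *(a) The visible model of depth $k$, with $2\le J\le\infty$. Here $\alpha=k$.*
- *(b) The unrestricted visible model, with $J=1$. Here $\alpha=2K$.*
- *(c) The hidden model, with fixed $1\le J<\infty$. Here $\alpha=4K-4$, and the constant in the lower bound also depends on $J$.*

The proof is in Appendices A and B. To see where the exponent in (a) comes from, suppose the outcome depends on $k$ successive transitions, each with probability about $1/D$ per round. After $n$ rounds there are $n$ purchases, and each has made all $k$ transitions with probability about $(n/D)^k$. The last transition is therefore first seen when $n^{k+1}\approx D^k$. The upper bound shows that no chain is harder than this one.

In Theorem 1 the items are unrelated, so each pays for the delay separately. If they share a visible transition matrix $P$, the factorization assumption of Mann et al. holds, with the status at age zero as the proxy. Their bound is then $O(D\ln T+N\ln(eT/N))$. Adding two staggered looks to their proxy gives the following.

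**Theorem 2.** *Consider the visible model of depth $k$, with $P_x=P$ for all items and $3\le J\le\infty$. The minimax regret is*
$$\Theta\Big(D^{k/(k+1)}+N\ln\frac{eT}{N}\Big).$$

The proof is in Appendix C. The improvement uses both the choice of ages and time homogeneity, and neither suffices alone.

**Proposition 1.** *In the unrestricted visible model, suppose that either*

- *(i) every purchase is read once, at a common age fixed in advance; or*
- *(ii) looks are unlimited, but the transition matrices may depend on age.*

*Then the minimax regret is $\Omega(ND)$. If the items share their dynamics, it is $\Omega(D)$.*

Ignoring proxies and applying the Laplace estimator to each item's outcomes costs $O(ND+N\ln(eT/N))$, by (2) below. This gives the first row of the table.

## 3 Estimators for Learning from Early Looks

Each estimator uses the data of a single epoch.

**Visible status, two looks ($L=k$):** Each pair of looks is a sample transition of $A$. For a non-terminal state $s$, let $\hat A(s,\cdot)$ be the Laplace estimate from the second looks of all pairs whose first look is $s$. For a terminal state, set $\hat A(s,s)=1$. Let $\hat\mu$ be the Laplace estimate from the first looks of group $0$. The estimate is $q=\hat\mu\hat A^m$.

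**Hidden status, one look ($L=2K-1$):** Let $\hat f_i$ be the empirical distribution of the readings in group $i$. Choose a distribution $\hat\mu$ and stochastic matrices $\hat A,\hat W$ that minimize
$$\sum_{i<L}\|\hat\mu\hat A^i\hat W-\hat f_i\|.$$
A minimizer exists by compactness, and any minimizer will do. With $u$ the uniform distribution, the estimate is
$$q=(1-\varepsilon)\,\hat\mu\hat A^m\hat W+\varepsilon u,\qquad \varepsilon=(\tau/\ell)^{(\alpha+1)/2}.$$

**Visible status, one look ($L=K+1$):** Use the same fit and smoothing, with the constraint $\hat W=I$.

## 4 Related Work

Weinberger and Ordentlich (2002) and Joulani et al. (2013) analyze online learning with delay and no proxies. The closest work is Mann et al. (2019), whose protocol we extend and whose regret decomposition we use for Theorem 2. Vernade et al. (2020), Esposito et al. (2023) and Baghi (2026) study bandit versions. In those models the meaning of an intermediate observation is learned from outcomes that have already arrived. Zhang et al. (2026) allow progressively revealed feedback and bound Bayesian regret, using a prior that in practice is fitted to complete historical trajectories. Our forecaster has no such history.

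Extrapolating with a model of the dynamics is an old idea. Chapelle (2014) models conversion delays as exponential, and Kalbfleisch and Lawless (1985) fit Markov chains to panel data. Tran et al. (2024) estimate long-term effects from short experiments under Markov dynamics, assuming that the experiment covers the state space. The failure of such coverage is what produces the exponent in Theorem 1(a). To our knowledge, the sublinear minimax rates above and their dependence on the number of looks have not been obtained before.

Our tools have precedents. Li et al. (2021) show that multiplying the horizon of a finite chain by a constant increases reaching probabilities by at most a factor depending on the number of states. Lemma 1 is a version of this phenomenon with the polynomial degree that we need. Inequality (3) is a classical type of estimate from Turán's method (Turán, 1984). Case (c) resembles moment matching for finite mixtures (Heinrich and Kahn, 2018), and our lower bounds use Le Cam's two-point method.

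## 5 Discussion

When a proxy is an early reading of a time-homogeneous process, the measurement schedule changes the order of the regret. Varying the age of a single measurement already makes the price of delay sublinear. For a visible status, a second look halves $\alpha$ and further looks affect only constants. For a hidden status, no fixed number of looks improves on one.

The gain over waiting is a factor of order $D^{1/(\alpha+1)}$, so it matters for long delays and small or shallow state spaces. We have not optimized the dependence on $K$ or tested time homogeneity on data. The one-look fit has fixed dimension but is not convex. We also have not determined the rate for hidden chains under unlimited monitoring, or whether Theorem 2 holds with only two looks.

## A Analysis of the Staggered Forecaster

We use a standard fact (see Braess et al., 2002). If $\hat p$ is the Laplace estimate from $n\ge0$ independent samples of a distribution $p$ on $M$ symbols, then
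$$\mathbb E\,\mathrm{KL}(p\|\hat p)\le\ln\Big(1+\frac{M-1}{n+1}\Big)\le\frac M{n+1}. \tag{2}$$

The first lemma says that a state which is visited often in the long run must also have some probability in the first $k$ steps.

**Lemma 1.** *Let $A$ be a stochastic matrix respecting a relation of depth $k$. For every distribution $\mu$, non-terminal state $s$ and $m\ge1$,*
$$\sum_{j<m}(\mu A^j)(s)\le m^k\sum_{i<k}(\mu A^i)(s).$$

*Proof.* Take a path $v_0,\dots,v_j$ of positive probability with $v_j=s$, and erase its loops as follows. Set $w_0=v_0$. Given $w_l$, let $t_l$ be the last time at which the path is at $w_l$. If $t_l<j$, set $w_{l+1}=v_{t_l+1}$.

This stops at some $i$ with $t_i=j$ and $w_i=s$. The states $w_0\preceq\dots\preceq w_i$ are distinct and non-terminal, so $i<k$.

Now fix states $w_0,\dots,w_i$ and times $t_0<\dots<t_i$. Consider the event that $v_0=w_0$ and $(v_{t_l},v_{t_l+1})=(w_l,w_{l+1})$ for every $l<i$. By the Markov property at times $t_{i-1},\dots,t_0$, its probability is at most
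$$\mu(w_0)\prod_{l<i}A(w_l,w_{l+1}).$$
Summing over the states, with $w_i=s$, gives at most $(\mu A^i)(s)$. As $j=t_i$ ranges over $0,\dots,m-1$, there are $\binom m{i+1}\le m^k$ choices of times in total. A union bound for each $j$ finishes the proof. ∎

The second lemma controls extrapolation from marginal distributions.

**Lemma 2.** *Let $f_j=\mu A^jW$ and $\tilde f_j=\hat\mu\hat A^j\hat W$ come from two $K$-state models. Let $L=2K-1$, or let $L=K+1$ if $W=\hat W=I$. Put $\delta=\sum_{i<L}\|f_i-\tilde f_i\|$. Then, for $m\ge1$,*
$$\|f_m-\tilde f_m\|\le2^Lm^{L-1}\delta.$$

*Proof.* Suppose that a vector sequence $(w_j)$ satisfies the linear recurrence with characteristic polynomial $\pi(\xi)=\prod_{l=1}^n(\xi-\lambda_l)$, where all $|\lambda_l|\le1$. Newton interpolation gives
$$\xi^j\equiv\sum_{i<n}c_{j,i}\prod_{l\le i}(\xi-\lambda_l)\pmod{\pi}.$$
Here $c_{j,i}$ is the sum of all monomials of degree $j-i$ in $\lambda_1,\dots,\lambda_{i+1}$, so $|c_{j,i}|\le\binom ji$. The coefficients of the $i$th product have total modulus at most $2^i$. Substituting the shift operator for $\xi$ yields
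$$\|w_j\|\le2^nm^{n-1}\max_{i<n}\|w_i\|\qquad(0\le j\le m). \tag{3}$$

The characteristic polynomials $\chi_A$ and $\chi_{\hat A}$ have all their roots in the closed unit disk, and both vanish at $1$. So $\chi_A\chi_{\hat A}/(\xi-1)$ is divisible by each of them and has degree $2K-1$. By Cayley–Hamilton it annihilates the sequence $f_j-\tilde f_j$, and (3) proves the first case.

If $W=\hat W=I$, put $w_j=\mu A^j(A-\hat A)$. Then
$$f_{j+1}-\tilde f_{j+1}=(f_j-\tilde f_j)\hat A+w_j.$$
A stochastic matrix does not increase the norm, so $\|w_j\|\le\delta$ for $j<K$. The sequence $(w_j)$ is annihilated by $\chi_A$ alone. Iterating the last display and applying (3) with $n=K$ gives
$$\|f_m-\tilde f_m\|\le\delta+\sum_{j<m}\|w_j\|\le\delta+2^Km^K\delta\le 2^{K+1}m^K\delta.\qquad∎$$

**Lemma 3.** *In each case of Theorem 1, the estimate $q$ from an epoch with $\ell\ge\tau$ satisfies $\mathbb E\,\mathrm{KL}(p\|q)\lesssim(\tau/\ell)^2$.*

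*Proof.* **Case (a).** By transitivity, $A=P^\ell$ respects $\preceq$. The divergence between the endpoint laws of two chains is at most that between their path laws. The chain rule therefore gives
$$\mathrm{KL}(p\|q)\le\mathrm{KL}(\mu\|\hat\mu)+\sum_s\Big(\sum_{j<m}(\mu A^j)(s)\Big)\mathrm{KL}\big(A(s,\cdot)\,\|\,\hat A(s,\cdot)\big).$$
The first term has expectation at most $K/\ell$ by (2). Terminal states contribute nothing.

For a non-terminal state $s$, let $b_s=\sum_{i<k}(\mu A^i)(s)$. If $b_s=0$, the state contributes nothing by Lemma 1. Otherwise, the number $n_s$ of pairs whose first look is $s$ is a sum of independent Bernoulli variables with total mean $\ell b_s$. Hence
$$\mathbb E\frac1{n_s+1}=\int_0^1\mathbb E[v^{n_s}]\,dv\le\int_0^1e^{-(1-v)\ell b_s}\,dv\le\frac1{\ell b_s}.$$
Given all first looks, the corresponding $n_s$ second looks are independent samples from $A(s,\cdot)$. By (2) and Lemma 1, state $s$ contributes at most $m^kb_s\cdot K/(\ell b_s)$ in expectation. Thus
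$$\mathbb E\,\mathrm{KL}(p\|q)\le\frac{K+K^2m^k}{\ell}\lesssim\frac{D^k}{\ell^{k+1}}=\Big(\frac\tau\ell\Big)^{k+1}\le\Big(\frac\tau\ell\Big)^2.$$

**Cases (b) and (c).** We use the notation of Lemma 2 for the true and fitted models, so that $p=f_m$. The true model is feasible in the fit, and hence $\delta\le2\sum_{i<L}\|\hat f_i-f_i\|$. Since $\mathbb E\|\hat f_i-f_i\|^2\le M/\ell$, we get $\mathbb E\delta^2\lesssim1/\ell$.

In both cases $\alpha=2(L-1)$, so Lemma 2 gives
$$\mathbb E\|p-\tilde f_m\|^2\lesssim m^\alpha/\ell\le D^\alpha/\ell^{\alpha+1}=\varepsilon^2.$$
Every entry of $q$ is at least $\varepsilon/M$. Bounding KL by the $\chi^2$ divergence,
$$\mathbb E\,\mathrm{KL}(p\|q)\le\frac M\varepsilon\,\mathbb E\big(\|p-\tilde f_m\|+2\varepsilon\big)^2\lesssim\varepsilon.$$
Finally, $\varepsilon\le(\tau/\ell)^2$ because $\alpha\ge4$. ∎

*Proof of the upper bound in Theorem 1.* Fix an item that is purchased $T_x$ times.

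We first check that the data arrive in time. At the end of the round of the item's $(n+a)$th purchase, its $n$th purchase has age at least $a$. All ages requested in epoch $\ell$ are below $(L+1)\ell\le\min(D,2L\ell)$, and they concern only the first $L\ell$ purchases of the epoch. So all looks are allowed and are complete when the epoch ends. The outcomes used in step 3 are available for the same reason.

The value of $q$ held at the end of epoch $\ell$ is used for at most $6L\ell$ predictions if another epoch follows. If the epoch is the last, it is used for at most $2D<4(L+1)\ell\le8L\ell$ predictions. The uniform distribution is therefore predicted $O(\tau)$ times, at a cost of at most $\ln M$ each. This also covers the case of no epochs, where $D\le L$.

By Lemma 3 and (2), the regret on this item is at most a constant times
$$\tau+\sum_{\text{dyadic }\ell\ge\tau}\ell\Big(\frac\tau\ell\Big)^2+\sum_{2D<n\le T_x}\frac1{n-D}\ \lesssim\ \tau+\ln(1+T_x). \tag{4}$$
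Summing over items and applying Jensen's inequality proves the bound. ∎

## B Lower Bounds

The logarithmic term is standard, and we include its proof for completeness.

**Lemma 4.** *In every setting of Theorems 1 and 2, the minimax regret is $\Omega(N\ln(eT/N))$.*

*Proof.* Let $P_x=I$, and take two states that emit different symbols deterministically. Item $x$ starts in the first with probability $\phi_x$ and in the second otherwise, where the $\phi_x$ are independent and uniform on $[0,1]$. Each purchase reveals at most one Bernoulli variable.

After $i$ purchases of $x$, the Bayes mean squared error for $\phi_x$ is at least $1/(6(i+2))$. By Pinsker's inequality, the next prediction for $x$ costs at least $1/(3(i+2))$. Present each item at least $\lfloor T/N\rfloor$ times and sum. ∎

For the delay term we use pairs of models. Call two models for one item *$n$-close*, where $n\le D$, if the following holds when the item is purchased in every round. For every forecaster, its view of the first $n$ rounds, including its own randomness, has laws within total variation $1/2$ under the two models. No outcome arrives during these rounds.

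**Lemma 5.** *Suppose two $n$-close models have outcome laws satisfying $\|p_0-p_1\|\ge c$. Then the minimax regret is at least $Nnc^2/16$. If the items must share their dynamics, it is at least $nc^2/16$.*

*Proof.* Give each item one of the two models by an independent fair coin. Present the items one after another, each for at least $D$ rounds. During the run of one item, everything about the other items is independent of it and can be counted as the forecaster's own randomness.

For every prediction $q$, Pinsker's inequality gives $\mathrm{KL}(p_0\|q)+\mathrm{KL}(p_1\|q)\ge c^2/4$. The two laws of the view have common mass at least $1/2$. So each of the first $n$ predictions in the run costs at least $\frac12\cdot\frac12\cdot\frac{c^2}4$ on average. For shared dynamics, present a single item. ∎

A *generator* is a matrix with nonnegative off-diagonal entries and zero row sums. Fix $h$, $W$ and generators $Q_0,Q_1$, none depending on $D$, and put
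$$d_j=h(Q_1^j-Q_0^j)W=\sum_{i<j}hQ_0^i(Q_1-Q_0)Q_1^{j-1-i}W. \tag{5}$$
Their *contact order* $\nu$ is the smallest $j$ with $d_j\ne0$.

**Lemma 6.** *If $\nu$ is finite, there are $\eta,c\in(0,1]$, independent of $D$, with the following properties for all $D\ge\nu$. The matrices $P_\theta=I+\eta Q_\theta/D$, $\theta\in\{0,1\}$, are stochastic with diagonal entries at least $1-1/(2D)$. Moreover, $\Delta_a=h(P_1^a-P_0^a)W$ satisfies*
$$\|\Delta_a\|\le2(a/D)^\nu\quad(0\le a\le D),\qquad\|\Delta_D\|\ge c.$$

*Proof.* Let $\rho\ge1$ bound the absolute row sums of both generators, and take $\eta\le1/(2\rho)$. This gives the claims about $P_\theta$. We have $\|d_j\|\le2\rho^j$ and
$$\Delta_a=\sum_{j\ge\nu}\binom aj(\eta/D)^jd_j.$$
The upper bound follows from $\binom aj\le a^j$. Since $\binom D\nu\ge(D/\nu)^\nu$,
$$\|\Delta_D\|\ge(\eta/\nu)^\nu\|d_\nu\|-4(\eta\rho)^{\nu+1},$$
which is positive for small enough $\eta$. ∎

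*Proof of the lower bound in Theorem 1.* For bounded $D$, Lemma 4 suffices. For large $D$, we construct in each case a pair as in Lemma 6 that is $n$-close for $n=\lfloor c'\tau\rfloor$, where $c'>0$ is a small constant. Lemmas 4 and 5 then give the result. We write $e_s$ for the point mass at $s$.

**Case (a).** Take distinct non-terminal states $s_1\preceq\dots\preceq s_k$ and a state $s'\ne s_k$ with $s_k\preceq s'$. Let $h=e_{s_1}$. Let $Q_\theta$ have rate $1$ from $s_i$ to $s_{i+1}$ for $i<k$, rate $\theta$ from $s_k$ to $s'$, and no other transitions.

The only nonzero row of $Q_1-Q_0$ is row $s_k$, which equals $e_{s'}-e_{s_k}$. Also, $(hQ_0^i)(s_k)$ is $0$ for $i<k-1$ and $1$ for $i=k-1$. By (5), $\nu=k$.

Couple the two models by giving each purchase a clock that ticks with probability $\eta/D$ in each step. At a tick, the state moves according to the stochastic matrix $I+Q_\theta$. The two trajectories agree until the $k$th tick. The probability that any of $n$ purchases has $k$ ticks within $n$ steps is at most
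$$n(n/D)^k=(n/\tau)^{k+1}.$$
So the models are $n$-close for $c'\le1/2$, even under continuous monitoring.

**Case (b).** Let $h=v_0$ be uniform, and let $v_1,\dots,v_{K-1}$ be a basis of the row vectors with zero sum. Define the matrix $B_\theta$ by
$$v_iB_\theta=v_{i+1}\quad(0\le i\le K-2),\qquad v_{K-1}B_\theta=\theta v_{K-1}.$$
Its rows sum to zero. With $\mathbf 1$ the all-ones column, $Q_\theta=\mathbf 1v_0-I+\gamma B_\theta$ is therefore a generator for small $\gamma>0$.

By induction, $hQ_0^i\in\gamma^iv_i+\mathrm{span}(v_0,\dots,v_{i-1})$ for $i\le K-1$. The matrix $Q_1-Q_0$ sends $v_0,\dots,v_{K-2}$ to zero and $v_{K-1}$ to $\gamma v_{K-1}$. By (5), $\nu=K$.

Each purchase is read at most once. So, given the history, a look at age $a$ has law $hP_\theta^a$. Every entry of this law is at least $K^{-1}(1-1/(2D))^D\ge1/(2K)$. By the $\chi^2$ bound and Lemma 6, a look at age $a\le n$ contributes $O((n/D)^{2K})$ to the divergence between the two views. The chain rule bounds the total by
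$$O\big(n(n/D)^{2K}\big)=O\big((n/\tau)^{2K+1}\big).$$
Pinsker's inequality gives $n$-closeness for small $c'$.

**Case (c).** Number the states $1,\dots,K$ and let $h=e_1$. Let $Q_\theta$ have rate $1$ in both directions between consecutive states, except that the rate from $K$ to $K-1$ is $\theta$. Use two output symbols. The first has probability $2/3$ in state $1$ and $1/3$ in every other state.

Since the rows of $Q_1^j-Q_0^j$ sum to zero, $d_j$ is a fixed nonzero vector multiplied by
$$(Q_1^j-Q_0^j)(1,1)=\sum_{i<j}Q_0^i(1,K)\big[Q_1^{j-1-i}(K-1,1)-Q_1^{j-1-i}(K,1)\big].$$
A nonzero term requires $i\ge K-1$ and $j-1-i\ge K-2$. The sum is thus $0$ for $j<2K-2$ and $1$ for $j=2K-2$, so $\nu=2K-2$. Writing $F_\theta(a)=P_\theta^a(1,1)$, Lemma 6 gives
$$|F_1(a)-F_0(a)|\lesssim(n/D)^\nu\qquad(a\le n).$$

Fix at most $J$ ages, all at most $n$, and a pattern of readings at those ages. Given the states, the probability of the pattern is a product of factors that are affine in the indicators $\mathbb I\{s(a)=1\}$. Expand this product and take expectations. The result is a linear combination, with coefficients independent of $\theta$ and bounded by $1$, of at most $2^J$ terms of the form
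$$\Pr\big(s(a_1)=\dots=s(a_i)=1\big)=F_\theta(a_1)F_\theta(a_2-a_1)\cdots F_\theta(a_i-a_{i-1}).$$
So the probability of the pattern differs between the two models by $O_J((n/D)^\nu)$.

Every pattern has probability at least $3^{-J}$. Hence the conditional probability of a reading, given earlier readings of the same purchase, also differs by $O_J((n/D)^\nu)$. It lies in $[1/3,2/3]$ under both models.

Purchases are independent, and the choice of the next look is a function of the current view. These are therefore also the conditional probabilities given the whole view. The chain rule over at most $Jn$ looks bounds the divergence between the two views by
$$O_J\big(n(n/D)^{2\nu}\big)=O_J\big((n/\tau)^{4K-3}\big).$$
Pinsker's inequality again gives $n$-closeness for small $c'$. ∎

*Proof of Proposition 1.* For (i), let $a$ be the common age. If $a\ge D/2$, nothing is observed in the first $\lceil D/2\rceil$ rounds. Take $P=I$ with two different deterministic initial states.

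If $a<D/2$, let the first model start in state $1$ and jump to the absorbing state $2$ with probability $1/D$ in each step. Let the second have $P=I$, with initial law equal to the first model's law at age $a$. The proxies have the same law in both models, so the models are $D$-close. Their probabilities of outcome $1$ differ by
$$(1-1/D)^a\big(1-(1-1/D)^{D-a}\big)\ge\tfrac12(1-e^{-1/2}).$$

For (ii), let both models stay in state $1$ through age $D-1$, and let only one of them jump to state $2$ in the last step. In every case, Lemma 5 applies with $n\ge D/2$. ∎

## C Proof of Theorem 2

The lower bound follows from Lemma 4, together with Lemma 5 applied to the pair in case (a).

For the upper bound, look at every purchase at age zero, and write $z_t=s_t(0)$. Run $K$ copies of the two-look version of Algorithm 1, and give purchase $t$ to copy $z_t$. This uses at most three looks per purchase.

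Let $\hat g_t(\cdot|z)$ be the prediction that copy $z$ holds for its next purchase at the start of round $t$. Let $\hat h_t$ be the Laplace estimate of $h_{x_t}$ from the earlier initial states of item $x_t$. Following Mann et al. (2019), predict
$$\hat p_t=\sum_z\hat h_t(z)\,\hat g_t(\cdot|z).$$

Put $g(\cdot|z)=P^D(z,\cdot)$. The log-sum inequality gives
$$\mathrm{KL}(p_{x_t}\|\hat p_t)\le\mathrm{KL}(h_{x_t}\|\hat h_t)+\sum_zh_{x_t}(z)\,\mathrm{KL}\big(g(\cdot|z)\,\|\,\hat g_t(\cdot|z)\big).$$
By (2) and Jensen's inequality, the expectations of the first term sum to $O(N\ln(eT/N))$.

Since $z_t\sim h_{x_t}$ is independent of $\hat g_t$, the second term has expectation $\mathbb E\,\mathrm{KL}(g(\cdot|z_t)\|\hat g_t(\cdot|z_t))$. Condition on $z_1,\dots,z_T$. Copy $z$ then faces a fixed schedule of independent chains that start at $z$ and have transition matrix $P$. By (4), its regret is $O(D^{k/(k+1)}+\ln(eT))$. Summing over the $K$ copies and using $\ln(eT)\le N\ln(eT/N)$, which holds for $1\le N\le T$, proves the theorem. ∎
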